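# The sharp convergence order of the k-th power boundary penalty function on simply connected planar domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet condition for $-\Delta u+u=f$, with $f$ bounded, can be replaced by the penalty $\rho\int_{\partial\Omega}|v|^k$. For every $k>0$ we determine the worst-case order of this method over all simply connected subdomains of the unit disc. Let $B$ be the universal integral means spectrum of conformal maps, and let $s_k$ be the positive root of $B(-s)=1+(1-k)s$. The error in the optimal value is $O(\rho^{-s})$ for every $s<s_k$, uniformly in the domain, and on a suitable domain this fails for every $s>s_k$. It follows that $s_k=2/k$ for small $k$, that the quadratic penalty has worst-case order less than one, and that the $l_1$ penalty has worst-case order two if and only if Brennan's conjecture holds. On Lipschitz domains of this class, a corresponding uniform bound holds for all approximate stationary points of the smoothed penalty function.

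## 1 Introduction

Let $\Omega$ be a simply connected domain contained in the unit disc $\mathbb D$, and let $f$ be measurable with $|f|\le1$. No regularity of $\partial\Omega$ is assumed. The problem studied here is

$$
(P)\qquad
\begin{aligned}
\min\ \ &J(v)=\tfrac12\int_\Omega\big(|\nabla v|^2+(v-f)^2\big)\,dx\\
\text{s.t.}\ \ &v(x)=0,\quad x\in\partial\Omega,\\
&v\in V=H^1(\Omega)\cap C(\overline\Omega).
\end{aligned}
$$

Its solution is denoted by $u$. With $\sigma$ the one-dimensional Hausdorff measure on $\partial\Omega$, the penalty function of order $k>0$ and its error are

$$
F_k(v,\rho)=J(v)+\rho\int_{\partial\Omega}|v|^k\,d\sigma,\qquad
E_k(\rho)=J(u)-\inf_{v\in V}F_k(v,\rho). \tag{1}
$$

Note that $0\le E_k\le J(0)\le\pi/2$. We call $F_k$ *exact* if $u$ is its unique minimizer for all large $\rho$.

For $k=1$, (1) is the analogue of Zangwill's $l_1$ penalty function [21]. General powers were studied for finitely many constraints by Rubinov, Glover and Yang [18] and by Yang and Huang [20]. Binh and Yan [4] smoothed the $k$-th power penalty function and based an algorithm on the smoothing. Their motivation is that a small $k$ should permit a small penalty parameter. In a fixed finite problem this saving depends on how the constraints are scaled. Problem (P) allows it to be measured by an exponent: how fast must $\rho$ grow to guarantee a given accuracy on every domain?

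For $k=2$, (1) is the boundary penalty method of Courant [8] and Babuška [2], which is also used in the deep Ritz method [16]. The usual analysis gives $E_2(\rho)=O(1/\rho)$ when the multiplier $\partial_\nu u$ lies in $L^2(\partial\Omega)$, with a constant that depends on the domain. Exactness results for convex problems with pointwise constraints, such as those of Tran et al. [19] and Dolgopolik [9], also use integrability of the multiplier when the penalty is an integral norm. Chambolle, Giacomini and Ponsiglione [7] studied a related balance between singularities and surface energy in fracture. Halsey and Leibig [12] argued on physical grounds that the Robin problem at a rough electrode is governed by the multifractal spectrum of harmonic measure. This is the closest antecedent of our formula that we know.

Let $S$ be the class of univalent functions $\varphi$ on $\mathbb D$ with $\varphi(0)=0$ and $\varphi'(0)=1$. The universal integral means spectrum is

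$$
B(t)=\sup_{\varphi\in S}\ \limsup_{r\to1}\frac{\log\int_0^{2\pi}|\varphi'(re^{i\theta})|^t\,d\theta}{\log\frac1{1-r}}.
$$

It is finite, convex and nonnegative, with $B(0)=0$, and the Koebe function gives $B(-s)\ge s-1$ [17, Chapter 8]. Hence the equation

$$
B(-s)=1+(1-k)s \tag{2}
$$

has exactly one positive root $s_k$, and $s_k\le2/k$. The left side of (2) is smaller than the right side for $0<s<s_k$ and larger for $s>s_k$.

We prove that **$s_k$ is the worst-case convergence order of (1)** (Theorems 2.8 and 2.9). A theorem of Carleson and Makarov then gives the explicit order $2/k$ for small $k$. For $k=1$, the order is two exactly when Brennan's conjecture [5] holds. That conjecture asserts that $\int_\Omega|\psi'|^p<\infty$ for every conformal map $\psi$ of a simply connected domain onto $\mathbb D$ and all $4/3<p<4$. We neither assume nor prove it.

Section 2 contains the upper and lower bounds. Section 3 treats a smoothing algorithm that computes only approximate stationary points. Section 4 works out examples, and Section 5 concludes.

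## 2 Error of the k-th power boundary penalty function

In Sections 2 and 3, the positive constants $c,C$ depend only on the exponents involved, and never on $\Omega$, $f$ or $\rho$. We write

$$\|v\|^2=\int_\Omega(|\nabla v|^2+v^2),\qquad d(x)=\operatorname{dist}(x,\partial\Omega).$$

Functions in $V$ that vanish on $\partial\Omega$ belong to $H_0^1(\Omega)$. We use Koebe's growth and distortion theorems freely [17, Chapter 1].

Let $U\in H^1_0(\Omega)$ solve $-\Delta U=1$. Every boundary point of $\Omega$ is regular, so $U\in V$ and $U=0$ on $\partial\Omega$. We have

$$
|u|\le U,\qquad d^2/4\le U\le1/4,\qquad|\nabla U|\le2U/d. \tag{3}
$$

The first two assertions follow by comparison. For the third, apply Harnack's gradient estimate at $y$ to $U(x)-(d(y)^2-|x-y|^2)/4$, which is nonnegative and harmonic for $|x-y|<d(y)$.

For $w\in H^1(\Omega)$, let $Hw$ be the harmonic function with $w-Hw\in H^1_0(\Omega)$. Define

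$$
T(w)=\int_\Omega Hw=\int_\Omega(w-\nabla U\cdot\nabla w),\qquad L(w)=\int_\Omega(f-u)Hw.
$$

The functional $T$ is positive, vanishes on $H_0^1(\Omega)$, and satisfies $T(1)\le\pi$. Testing the equation for $u$ with $e-He$ gives

$$
J(u+e)-J(u)=\tfrac12\|e\|^2-L(e),\qquad|L(e)|\le2T(|e|). \tag{4}
$$

The first four lemmas bound $T$ by the energy, the penalty and a remainder.

**Lemma 2.1.** *For $z\in V$ and $\delta>0$,*

$$
\int_\Omega\frac{z^2}{(d+\delta)^2}\le C\Big(\int_\Omega|\nabla z|^2+\frac1\delta\int_{\partial\Omega}z^2\,d\sigma\Big).
$$

*Proof.* Fix $x_0\in\partial\Omega$, and let $\Gamma_t$ be the circle of radius $t$ about $x_0$. Since $\partial\Omega$ is connected, $\Gamma_t$ meets $\partial\Omega$ whenever it meets $\Omega$. Thus $\Gamma_t\cap\Omega$ consists of open arcs with distinct counterclockwise initial points on $\partial\Omega$. Integrating along each arc from its initial point gives, for almost every $t$,

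$$
\int_{\Gamma_t\cap\Omega}z^2\le4\pi t\sum_{x\in\Gamma_t\cap\partial\Omega}z(x)^2+8\pi^2t^2\int_{\Gamma_t\cap\Omega}|\nabla z|^2.
$$

Integrate over $0<t<2\delta$. The map $x\mapsto|x-x_0|$ is 1-Lipschitz, so Eilenberg's inequality [10, 2.10.25] bounds the integral of the sum by $\int_{|x-x_0|<2\delta}z^2\,d\sigma$.

Now let $x_0$ run through a maximal $\delta$-separated subset of $\partial\Omega$. The discs of radius $2\delta$ about these points cover $\{d<\delta\}$ with bounded overlap. Therefore

$$
\int_{\{d<\delta\}}z^2\le C\Big(\delta^2\int_\Omega|\nabla z|^2+\delta\int_{\partial\Omega}z^2\,d\sigma\Big). \tag{5}
$$

Ancona's Hardy inequality [1] states that $\int g^2/d^2\le16\int|\nabla g|^2$ for $g\in H_0^1(\Omega)$ on a simply connected planar domain. Apply it to $g=z\min\{d/\delta,1\}$. We have

$$
\frac{|z|}{d+\delta}\le\frac{|g|}d,\qquad|\nabla g|^2\le2|\nabla z|^2+2\delta^{-2}z^2\mathbf 1_{\{d<\delta\}},
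$$

and (5) gives the result. ∎

**Lemma 2.2.** *If $M>0$ and $Z\in V$ vanishes on $\{U\ge M\}$, then*

$$
T(Z^2)\le2M\int_\Omega|\nabla Z|^2+2\int_\Omega Z^2.
$$

*In particular, $T(Z^2)\le2\|Z\|^2$ for every $Z\in V$.*

*Proof.* We use Picone's argument. Put $g=1/(2M-\min\{U,M\})$. Then $g\le 1/M$, $g=1/(2M)$ on $\partial\Omega$, and $\nabla g=g^2\nabla U$ where $Z\ne0$. Hence

$$
\frac{T(Z^2)}{2M}=T(gZ^2)=\int_\Omega\big(gZ^2-g^2Z^2|\nabla U|^2-2gZ\,\nabla U\cdot\nabla Z\big)\le\int_\Omega\Big(\frac{Z^2}M+|\nabla Z|^2\Big).
$$

For the last assertion take $M=1/2$ and use (3). ∎

**Lemma 2.3.** *There is an absolute constant $C_0$ such that, if $z\in V$, $0\le z\le1$ and $0<\delta\le\sqrt M$, then*

$$
T(z^2)\le C_0M\Big(\int_\Omega|\nabla z|^2+\frac1\delta\int_{\partial\Omega}z^2\,d\sigma+\int_{A(M,\delta)}\frac{dx}{d^2}\Big),
$$

*where $A(M,\delta)=\{M/2<U<M,\ d<\delta\}$.*

*Proof.* Let $\chi=\min\{1,(2-2U/M)_+\}$ and $Z=\chi z$. Since $\chi=1$ on $\partial\Omega$, we have $T(z^2)=T(Z^2)$. By (3), $|\nabla\chi|\le4/d$ on $\{M/2<U<M\}$, and $\nabla\chi=0$ almost everywhere else. Thus

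$$
|\nabla Z|^2\le2|\nabla z|^2+\frac{128z^2}{(d+\delta)^2}+\frac{32}{d^2}\mathbf 1_{A(M,\delta)}.
$$

On $\{U<M\}$, (3) gives $d+\delta\le3\sqrt M$, so $Z^2\le9Mz^2/(d+\delta)^2$. Now apply Lemmas 2.2 and 2.1. ∎

Let $\mathcal T=\{2^j:j\in\mathbb Z,\ j\le4\}$. The next proof uses Maz'ya's truncation method [15].

**Lemma 2.4.** *For every $k>0$ there is a constant $C_1$ such that, for all $\lambda>0$ and all nonnegative $w\in V$,*

$$
T(w)\le\tfrac18\|w\|^2+\lambda\int_{\partial\Omega}w^k\,d\sigma+R(\lambda), \tag{6}
$$

*where*

$$
R(\lambda)=C_1\int_{\{\lambda d<C_1U^{2-k}\}}\frac{U^2}{d^2}\,dx\ +\ 4\pi\!\!\sum_{t\in\mathcal T,\ \lambda^2<C_1t^{3-2k}}\!\!t. \tag{7}
$$

*Proof.* For $t\in\mathcal T$ put $z_t=\min\{1,(w/t-1)_+\}$. At a point where $0<w<32$, some $t\in\mathcal T$ satisfies $2t\le w<4t$, and $z_t=1$ there. Therefore

$$w\le w^2/32+4\sum_{t\in\mathcal T}tz_t^2.$$

The series converges uniformly. Positivity of $T$ and Lemma 2.2 give

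$$
T(w)\le\tfrac1{16}\|w\|^2+4\sum_{t\in\mathcal T}t\,T(z_t^2). \tag{8}
$$

We also have

$$
\sum_tt^2|\nabla z_t|^2\le|\nabla w|^2,\qquad\sum_tt^kz_t^2\le\frac{w^k}{1-2^{-k}}. \tag{9}
$$

Choose $\gamma>0$ with $4C_0\gamma\le\min\{1/16,\,1-2^{-k}\}$, and set

$$M_t=\gamma t,\qquad\delta_t=t^{2-k}/\lambda.$$

If $\delta_t^2>M_t$, then $\lambda^2<t^{3-2k}/\gamma$. For these $t$ we use $T(z_t^2)\le\pi$, which produces the sum in (7). For all other $t$, Lemma 2.3 gives

$$
4t\,T(z_t^2)\le4C_0\gamma\Big(t^2\int_\Omega|\nabla z_t|^2+\lambda t^k\int_{\partial\Omega}z_t^2\,d\sigma+t^2\int_{A(M_t,\delta_t)}d^{-2}\Big).
$$

The sets $A(M_t,\delta_t)$ are disjoint. On each of them $U/\gamma<t<2U/\gamma$ and $\lambda d<t^{2-k}$. So the last terms add up to at most the integral term in (7), if $C_1$ is large enough. The remaining terms are summed by (9), and (8) yields (6). ∎

**Theorem 2.5.** *For all $k>0$, $\rho>0$ and $v\in V$,*

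$$
F_k(v,\rho)\ge J(u)+\tfrac14\|v-u\|^2-2R(\rho/2). \tag{10}
$$

*If $k\le1$ and $U\le Ad^{1/(2-k)}$ in $\Omega$, then $R(\lambda)=0$ for $\lambda\ge C(1+A^{2-k})$, and $F_k$ is exact.*

*Proof.* Use (4) with $e=v-u$ and (6) with $w=|e|$ and $\lambda=\rho/2$. Since $e=v$ on $\partial\Omega$, this gives (10). Under the additional hypotheses, the region of integration and the range of summation in (7) are both empty for the stated $\lambda$. ∎

We next relate $R$ to conformal maps. For $a,s>0$ put

$$
\Lambda_{a,s}(\varphi)=\int_{\mathbb D}(1-|z|)^{a-1}|\varphi'(z)|^{-s}\,dA(z),
$$

and let $S_K=\{\varphi\in S:|\varphi|\le K\}$. The integral means of $|\varphi'|^{-s}$ increase with the radius. Consequently,

$$
B(-s)<a\ \Longrightarrow\ \Lambda_{a,s}<\infty\text{ on }S\ \Longrightarrow\ B(-s)\le a. \tag{11}
$$

We need bounds that are uniform in $\varphi$. Statements of this kind are known [3, 14]; we include a proof of the form used here.

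**Lemma 2.6.** *There is an absolute constant $K\ge1$ such that, for all $a,s>0$, the following are equivalent:*

*(a) $\Lambda_{a,s}(\varphi)<\infty$ for every $\varphi\in S$;*

*(b) $\Lambda_{a,s}$ is bounded on $S_K$;*

*(c) $\displaystyle\sup_{\varphi\in S}\int_{\mathbb D}(1-|z|)^{a-1}\Big|\frac{\varphi(z)}{z\varphi'(z)}\Big|^sdA<\infty$.*

*Proof.* (a)⇒(b), for any $K$. The class $S$ is a compact metric space under locally uniform convergence, and $\Lambda_{a,s}$ is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on a nonempty open set $O\subset S$. After a dilation, we find $\varphi_0\in O$ that is univalent on a neighbourhood of a closed disc of radius $r_0>1$.

For $g\in S_K$ consider the root transform $g_m(z)=z\big(g(z^m)/z^m\big)^{1/m}$, which belongs to $S$. Since $1/4\le|g(\zeta)/\zeta|\le K$,

$$
|g_m|\le K^{1/m},\qquad|g_m'(z)|\le4|g'(z^m)|.
$$

Also $g_m(z)\to z$ locally uniformly, and uniformly in $g$. So one fixed $m$ satisfies $K^{1/m}\le r_0$ and $\varphi_0\circ g_m\in O$ for all $g\in S_K$. The substitution $\zeta=z^m$ bounds $\Lambda_{a,s}(g)$ by a fixed multiple of $\Lambda_{a,s}(\varphi_0\circ g_m)$. This proves (b).

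(b)⇒(c). Fix a Jordan domain $W$ with $C^\infty$ boundary such that

$$
\{1/3<|z|<1,\ |\arg z|<2\pi/3\}\subset W\subset\{1/4<|z|<1\},
$$

and fix a conformal map $\tau$ of $\mathbb D$ onto $W$. Then $|\tau'|$ is bounded above and below by positive constants. On the half annulus $W_0=\{1/2<|z|<1,\ \operatorname{Re}z\ge0\}$, the quantities $1-|z|$ and $1-|\tau^{-1}(z)|$ are comparable.

For $\varphi\in S$ put $\psi=1/\varphi$. On $W$ this function is univalent and $|\psi|\le16$. Moreover, $|\psi'(\tau(0))|$ lies between positive absolute constants. Hence

$$
g=\frac{\psi\circ\tau-\psi(\tau(0))}{(\psi\circ\tau)'(0)}\in S_K
$$

for an absolute $K$. On $W_0$ we have $|\varphi/(z\varphi')|=|\psi/(z\psi')|\le C/|\psi'|$. So the part of the integral in (c) over $W_0$ is at most $C\Lambda_{a,s}(g)$. The other half annulus is handled with $-\varphi(-z)$. For $|z|\le1/2$ the quotient is uniformly bounded.

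(c)⇒(a) follows from $|\varphi(z)/z|\ge1/4$. ∎

**Lemma 2.7.** *If $0<s<s_k$, then $R(\lambda)\le C\lambda^{-s}$ for all $\lambda>0$.*

*Proof.* Put $b=1+(1-k)s$ and $q=1+s+b=2+(2-k)s$. Then $b>B(-s)\ge0$. From (7),

$$
R(\lambda)\le C\lambda^{-s}\Big(\int_\Omega\frac{U^q}{d^{s+2}}+\sum_{t\in\mathcal T}t^{\,b+s/2}\Big).
$$

The series converges, so it remains to bound the integral.

Let $G$ be the Green function of $-\Delta$ on $\Omega$, so that $U(y)=\int_\Omega G(x,y)\,dx$. Since $s/(q-1)<1$, Hölder's inequality gives

$$
U(y)^q\le\Big(\int_\Omega|x-y|^{-\frac s{q-1}}dx\Big)^{q-1}\int_\Omega G(x,y)^q|x-y|^s\,dx\le C\int_\Omega G(x,y)^q|x-y|^s\,dx. \tag{12}
$$

Fix $x\in\Omega$, and write a Riemann map onto $\Omega$ as $y=x+\ell\varphi(z)$ with $\ell>0$ and $\varphi\in S$. Then

$$G(x,y)=\frac1{2\pi}\log\frac1{|z|},\qquad d(y)\ge\frac\ell4(1-|z|)|\varphi'(z)|.$$

On changing variables, all powers of $\ell$ cancel. Using $|z|^s\log^q(1/|z|)\le C(1-|z|)^q$, we obtain

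$$
\int_\Omega\frac{G(x,y)^q|x-y|^s}{d(y)^{s+2}}\,dy\le C\int_{\mathbb D}(1-|z|)^{b-1}\Big|\frac{\varphi(z)}{z\varphi'(z)}\Big|^sdA.
$$

By (11) and Lemma 2.6, the right side is bounded independently of $x$ and $\Omega$. Integrate over $x$ and use (12). ∎

Theorem 2.5 and Lemma 2.7 together prove the upper bound.

**Theorem 2.8.** *Let $k>0$ and $0<s<s_k$. There is $C=C(k,s)$ such that, for every simply connected $\Omega\subset\mathbb D$, every $|f|\le1$, every $\rho>0$ and every $v\in V$,*

$$
F_k(v,\rho)\ge J(u)+\tfrac14\|v-u\|^2-C\rho^{-s}.
$$

*In particular $E_k(\rho)\le C\rho^{-s}$, and $\|v-u\|^2\le4C\rho^{-s}$ whenever $F_k(v,\rho)\le J(u)$.*

The exponent in the bound for $E_k$ cannot be taken above $s_k$.

**Theorem 2.9.** *Let $k>0$ and $f=1$.*

*(i) If $s>s_k$, then $\rho^sE_k(\rho)$ is unbounded as $\rho$ ranges over $[1,\infty)$ and $\Omega\subset\mathbb D$ ranges over Jordan domains with analytic boundary.*

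*(ii) There is a single simply connected $\Omega\subset\mathbb D$ on which $\limsup_{\rho\to\infty}\rho^sE_k(\rho)=\infty$ for every $s>s_k$.*

*Proof.* (i) Put $b=1+(1-k)s$, so that $b<B(-s)$. Write $I_g(r)=\int_0^{2\pi}|g'(re^{i\theta})|^{-s}d\theta$.

We claim that, for some $a>b$, the quantity $(1-r)^aI_g(r)$ is unbounded over $g\in S_K$ and $0<r<1$. Suppose not. The choice $g(z)=z$ shows that $b\ge0$, and integration in $r$ gives Lemma 2.6(b) for every $a>b$. Then (11) gives $B(-s)\le b$, a contradiction.

Hence there are pairs $(g,r)$, with $h=1-r$ arbitrarily small, such that $I_g(r)\ge h^{-a}$. Take a maximal $4h$-separated set of points $\zeta_i$ on the unit circle. By the distortion theorem, $|g'(r\zeta)|$ is comparable to $|g'(r\zeta_i)|$ when $|\zeta|=1$ and $|\zeta-\zeta_i|\le4h$. Therefore

$$I_g(r)\le Ch\sum_i|g'(r\zeta_i)|^{-s}.$$

The numbers $|g'(r\zeta_i)|$ lie in $[h/8,2h^{-3}]$, so they fall into $O(\log(1/h))$ dyadic classes. Keep the class that contributes most to the sum. It consists of $n$ points with $\kappa\le|g'(r\zeta_i)|<2\kappa$, and

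$$
nh^{1+b}\kappa^{-s}\ge\frac{c\,h^{b-a}}{\log(1/h)}\longrightarrow\infty\qquad(h\to0). \tag{13}
$$

Let $\varphi(z)=g(rz)/K$ and $\Omega=\varphi(\mathbb D)$. This is an analytic Jordan domain in $\mathbb D$. For $r\ge1/2$ it contains the disc $D_0$ of radius $1/(8K)$ about $0$. For $\alpha>0$ define $e\in V$ by

$$
e(\varphi(z))=\alpha\sum_{i=1}^n\big(h-|z-\zeta_i|\big)_+. \tag{14}
$$

The summands have disjoint supports. Conformal invariance of the Dirichlet integral and the bound $0\le e\le\alpha h$ give

$$
\|e\|^2\le C\alpha^2nh^2,\qquad\int_{\partial\Omega}e^k\,d\sigma\le C\alpha^knh^{k+1}\kappa.
$$

Since $1-u\ge3/4$ and $He\ge0$, the mean value property gives

$$
L(e)\ge\tfrac34|D_0|\,He(0)=\frac{3|D_0|}{8\pi}\int_0^{2\pi}e(\varphi(e^{i\theta}))\,d\theta\ge c\,\alpha nh^2.
$$

Fix $\alpha$ so small that $L(e)-\frac12\|e\|^2\ge2c_1nh^2$ with $c_1>0$. Then take $\rho=c_2h^{1-k}/\kappa$, with $c_2$ so small that $\rho\int e^kd\sigma\le c_1nh^2$. Both choices are independent of $(g,r)$. By (4),

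$$
E_k(\rho)\ge c_1nh^2,\qquad\rho^sE_k(\rho)\ge c\,nh^{1+b}\kappa^{-s}.
$$

The last expression tends to infinity by (13). Since $E_k\le\pi/2$, also $\rho\to\infty$.

(ii) Let $Q=(0,\frac12)\times(-\frac12,0)$, and place on its upper side the squares

$$Q_j=(4^{-j},2\cdot4^{-j})\times(0,4^{-j}),\qquad j\ge1.$$

At the centre of $Q_j$ put a copy $\Omega_j$, scaled by $\ell_j=4^{-j-1}$, of a domain from (i) for the exponent $s_k+1/j$. Let $e_j$ be the corresponding copy of (14), multiplied by $\ell_j^2$.

Join $\Omega_j$ to $Q$ by a thin channel in $Q_j$ whose closure meets $\overline{\Omega_j}$ only in a boundary arc disjoint from the support of $e_j$. The resulting domain $\Omega$ is an increasing union of Jordan domains, so it is simply connected. Extended by zero, $e_j$ belongs to $V$.

The harmonic extension of $e_j$ to $\Omega$ is nonnegative on the opening of the channel and equals $e_j$ on the rest of $\partial\Omega_j$. By the maximum principle, it dominates on $\Omega_j$ the harmonic extension taken in $\Omega_j$. So the estimates of (i) remain valid, with a factor $\ell_j^4$ in the bounds for $\|e_j\|^2$ and $L(e_j)$, and a factor $\ell_j^{2k+1}$ in the boundary integral. Thus, on $\Omega$,

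$$
E_k(\rho_j)\ge c_1\ell_j^4nh^2\qquad\text{for }\rho_j=c_2\ell_j^{3-2k}h^{1-k}/\kappa.
$$

The number $\ell_j$ was fixed in advance. By (13) we may choose the $j$-th pair $(g,r)$ so that $\rho_j^{s_k+1/j}E_k(\rho_j)\ge j$. Then $\rho_j\to\infty$, and (ii) follows. ∎

To evaluate $s_k$ we use four published facts.

- **(B1)** There is $t_0>0$ such that $B(-s)=s-1$ for all $s\ge t_0$ (Carleson and Makarov [6]).
- **(B2)** $B(-1)\le0.403$ and $B(-2)\le1.218$ (Hedenmalm and Shimorin [13]).
- **(B3)** $B(-1)>0$ [17, Chapter 8].
- **(B4)** Brennan's conjecture is equivalent to $B(-2)=1$ [6, 17].

**Corollary 2.10.** *The worst-case orders satisfy the following.*

*(i) $s_k=2/k$ for $0<k\le2/t_0$.*

*(ii) $1.73/k<s_k\le2/k$ for $0<k\le1$.*

*(iii) $0.71<s_2<1$. In particular, $E_2(\rho)=O(1/\rho)$ fails on some simply connected domain.*

*(iv) Brennan's conjecture holds if and only if, for $f=1$ and every simply connected $\Omega\subset\mathbb D$, one has $E_1(\rho)=O(\rho^{-s})$ for all $s<2$. In that case $s_k=2/k$ for all $0<k\le1$.*

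*Proof.* (i) By (B1), $s=2/k$ solves (2).

(ii) Convexity and (B2) give $B(-1.73)\le0.27\cdot0.403+0.73\cdot1.218<1$, so $s_1>1.73$. Since $|\varphi'(z)|\ge(1-|z|)/8$ on $S$, we have $B(-s)\le1+s-s_1$ for $s\ge s_1$. At $s=s_1/k$ the right side equals $1+(1-k)s$. Hence $s_k\ge s_1/k$ for $k\le1$.

(iii) Convexity gives $B(-0.71)\le0.71\cdot0.403<0.29$, so $s_2>0.71$. By (B3), $s_2<1$. Now apply Theorem 2.9(ii).

(iv) By Theorems 2.8 and 2.9, the stated convergence is equivalent to $s_1=2$, that is, to $B(-2)=1$. Apply (B4). The last assertion follows from $s_1/k\le s_k\le2/k$. ∎

**Remark 1.** In [4, 20] the objective is also raised to the power $k$. This does not change the order on any fixed problem with $f\ne0$. Put

$$\widetilde E_k(\rho)=J(u)^k-\inf_{v\in V}\Big(J(v)^k+\rho\int_{\partial\Omega}|v|^k\,d\sigma\Big),$$

and let $m_-=\min\{1,k\}J(u)^{k-1}$ and $m_+=\max\{1,k\}J(u)^{k-1}$. Only $v$ with $J(v)\le J(u)$ matter in either infimum. For these, $J(u)^k-J(v)^k$ lies between $m_-$ and $m_+$ times $J(u)-J(v)$. Therefore

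$$m_-E_k(\rho/m_-)\le\widetilde E_k(\rho)\le m_+E_k(\rho/m_+).$$

## 3 A smoothing boundary penalty function algorithm

For $k<1$ the penalty function is nonconvex, and a numerical method may find only a stationary point of a smoothed version. We show that this is enough. In this section $\Omega$ is also assumed to be Lipschitz, so that traces are defined on $H^1(\Omega)$. The constants do not depend on its Lipschitz character.

Let $p_\epsilon\ge0$ be a $C^1$ function on $\mathbb R$ whose derivative grows at most polynomially. Assume that

$$
tp_\epsilon'(t)\ge0\ \text{ for all }t,\qquad tp_\epsilon'(t)\ge k|t|^k\ \text{ for }|t|\ge\epsilon. \tag{15}
$$

For $k>1/2$ one can take the smoothing function of Binh and Yan [4] evaluated at $|t|$; its derivative for $t\ge\epsilon$ is $kt^{k-1}+\epsilon/t$. For any $k>0$ one can take

$$
p_\epsilon(t)=\begin{cases}\frac k2\epsilon^{k-2}t^2&\text{if }|t|\le\epsilon,\\ |t|^k-(1-\frac k2)\epsilon^k&\text{if }|t|\ge\epsilon.\end{cases}
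$$

The smoothed penalty function

$$
F_{k,\epsilon}(v,\rho)=J(v)+\rho\int_{\partial\Omega}p_\epsilon(v)\,d\sigma
$$

is $C^1$ and bounded below on $H^1(\Omega)$. We write $\|\cdot\|_*$ for the dual norm.

**Algorithm 3.1**

*Step 1.* Choose $v^0\in H^1(\Omega)$, $\rho_0>0$, $\epsilon_0>0$, $N\ge1$ and $0<\eta<1$. Set $j=0$.

*Step 2.* Starting from $v^j$, find any $v^{j+1}$ with $\|F_{k,\epsilon_j}'(v^{j+1},\rho_j)\|_*\le\sqrt{\epsilon_j}$.

*Step 3.* Put $\rho_{j+1}=N\rho_j$ and $\epsilon_{j+1}=\eta\epsilon_j$, increase $j$ by one, and return to Step 2.

**Remark 2.** Points as in Step 2 exist by Ekeland's variational principle. They need not be local minimizers. Unlike [4, Theorem 3.1], the next theorem does not assume that the penalty values stay bounded along the sequence.

**Theorem 3.1.** *Let $\Omega\subset\mathbb D$ be simply connected and Lipschitz, let $|f|\le1$, and let $0<s<s_k$. Every sequence generated by Algorithm 3.1 satisfies*

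$$
\|v^{j+1}-u\|^2\le C(k,s)\,(\rho_j^{-s}+\epsilon_j).
$$

*If in addition $k\le1$, $U\le Ad^{1/(2-k)}$ and $\rho_0\ge C(k)(1+A^{2-k})$, then $\|v^{j+1}-u\|^2\le15\epsilon_j$. This holds even for $N=1$, that is, with a fixed penalty parameter.*

*Proof.* Drop the indices, and put $e=v-u$ and $w=(|e|-\epsilon)_+$. On $\partial\Omega$ we have $e=v$, so (15) gives $vp_\epsilon'(v)\ge kw^k$. By (4) and Step 2,

$$
\|e\|^2-L(e)+k\rho\int_{\partial\Omega}w^k\,d\sigma\le F_{k,\epsilon}'(v,\rho)e\le\epsilon+\tfrac14\|e\|^2. \tag{16}
$$

On a Lipschitz domain, (6) extends to all nonnegative $w\in H^1(\Omega)$, by density and continuity of the trace into every $L^p(\partial\Omega)$ with $p<\infty$. Take $\lambda=k\rho/2$. Since $|e|\le w+\epsilon$ and $\|w\|\le\|e\|$,

$$
L(e)\le2T(w)+2\pi\epsilon\le\tfrac14\|e\|^2+k\rho\int_{\partial\Omega}w^k\,d\sigma+2R(k\rho/2)+2\pi\epsilon.
$$

Inserting this into (16) gives

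$$\|e\|^2\le4R(k\rho/2)+(2+4\pi)\epsilon.$$

The two assertions follow from Lemma 2.7 and Theorem 2.5. ∎

## 4 Examples

**Example 4.1.** Let $f=1$, and let $\Omega\subset\mathbb D$ be a simple polygon whose largest interior angle is $\vartheta\in(\pi,2\pi)$. Then

$$
F_k\text{ is exact}\iff k\le2-\vartheta/\pi.
$$

Here constants may depend on the polygon. The standard corner expansions [11] give $U\le Ad^{\pi/\vartheta}$, so sufficiency follows from Theorem 2.5.

For necessity, let $\varphi$ map $\mathbb D$ conformally onto $\Omega$, and let $\zeta_1$ be the preimage of the corner. The Schwarz–Christoffel formula gives $|\varphi'(z)|\le C|z-\zeta_1|^{\vartheta/\pi-1}$ near $\zeta_1$. The test function (14) with $n=1$ gives

$$E_k(\rho)\ge ch^2-C\rho h^{k+\vartheta/\pi}.$$

If $k>2-\vartheta/\pi$, this is positive for small $h$, whatever the value of $\rho$.

On an L-shaped domain, therefore, the $l_1$ penalty is not exact while the square-root penalty is. With $k=1/2$, Algorithm 3.1 converges there for a fixed, sufficiently large $\rho$.

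**Example 4.2.** Suppose that $\rho$ is to be chosen as a power of $1/\delta$ so that $E_k(\rho)=O(\delta)$ uniformly over all admissible $\Omega$ and $f$. By Theorems 2.8 and 2.9, every power above $1/s_k$ suffices and no power below $1/s_k$ does. Corollary 2.10 gives Table 1.

*Table 1: Worst-case order and required growth of the penalty parameter*

| $k$ | Order $s_k$ | Critical power $1/s_k$ |
|---|---|---|
| $2$ | in $(0.71,\,1)$ | in $(1,\,1.41)$ |
| $1$ | in $(1.73,\,2]$ | in $[0.5,\,0.58)$ |
| $1/2$ | in $(3.46,\,4]$ | in $[0.25,\,0.29)$ |
| $k\le2/t_0$ | $2/k$ | $k/2$ |

## 5 Conclusions

For problem (P) on simply connected planar domains, the worst-case order of the $k$-th power boundary penalty is the positive root of $B(-s)=1+(1-k)s$. This measures the saving in the penalty parameter that a small $k$ provides, and identifies the $l_1$ case with Brennan's conjecture. On Lipschitz domains the saving is retained after smoothing and requires no global minimization.

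We have not decided whether the bound holds at the endpoint $s=s_k$. Outside the range of Corollary 2.10(i), the numerical value of $s_k$ depends on information about $B$, and any sharper information transfers through (2). The arguments are specific to two dimensions.
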